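# Practical exponential extremum seeking with fixed dithers: the least gain for flat convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order Lie bracket designs steer the state exponentially into a $\rho$-neighborhood of a flat minimum of degree $m>2$. They use dither frequencies of order $\rho^{-m}$ and update rates of order $\rho^{1-m}$. This paper studies how far these requirements can be lowered by memoryless laws with sinusoidal dithers. The costs are convex, with growth of known order $m$, a matching Hessian bound, and an unknown minimal value. Neither requirement can be lowered if the control vector fields are fixed. If the fields may depend on $\rho$, then in every dimension one fixed set of dithers achieves every accuracy $\rho$, at a prescribed exponential rate and with an update rate bounded independently of $\rho$. The price is feedback gain. For a sufficiently large fixed overshoot constant, the least Lipschitz gain has exact order $\rho^{1-m}$ when frequencies up to $C/\rho$ are allowed. It has exact order $\rho^{-m}\ln(1/\rho)$ when the frequency limit lies between a large constant and $\rho^{-\theta}$, for any fixed $\theta<1$.

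## I. Introduction

We study extremum seeking (ES) systems of the form

$$
\dot x=u(t,J(x)),\qquad u(t,y)=\sum_{k=1}^{n_u}g_k(y)\,u_k(t). \tag{1}
$$

Here $x\in\mathbb R^n$ is the state, $J$ is a cost function known only through its measured values, and $g_k:\mathbb R\to\mathbb R^n$ are locally Lipschitz control vector fields. The dithers are $u_k(t)=c_k\cos(\omega_kt+\varphi_k)$ with $\omega_k\ge0$, and their number $n_u$ is arbitrary. The goal is the practical exponential estimate

$$
\|x(t)-x^*\|\le\lambda\|x(t_0)-x^*\|e^{-\gamma(t-t_0)}+\rho,\qquad t\ge t_0, \tag{2}
$$

where $x^*$ is the minimizer of $J$.

First-order Lie bracket designs [2], [3] approximate a gradient flow, which decays only polynomially if $J(x)-J(x^*)\sim\|x-x^*\|^m$ with $m>2$. Building on the averaging theory of [5], Grushkovskaya and Eisa [1] obtained (2) for such costs by exciting brackets of order $m-1$. Their approach has since been extended to combinations of brackets [6] and to discrete time [7]. Its inputs grow quickly as $\rho\to0$. The paper [1] asks for a version with bounded update rates, and [6] again lists large oscillations as an open issue. Bounded updates are available for gradient-based and Newton-based ES [4], [8].

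At a fixed dither frequency, the scheme analyzed in [9], [10] reaches any accuracy, but its guaranteed transient slows down as $\rho\to0$. The unbiased designs of [11] use a filter and time-varying gains, so they lie outside the class (1). We are not aware of earlier lower bounds on the gain of (1) under (2). Nor do we know of a law (1) whose dithers, update bound and rate $\gamma$ are all independent of $\rho$ when $J(x^*)$ is unknown.

**Motivation & contributions.** We ask which requirements of [1] belong to the problem and which belong to the method. The table gives the orders as $\rho\to0$. The gain is the Lipschitz constant of $u$ with respect to the measurement.

| Law | Frequency | Update rate | Gain |
|---|---|---|---|
| High-order brackets [1] | $\rho^{-m}$ | $\rho^{1-m}$ | $\rho^{1-m}$ |
| Fast dithers (Section IV.B) | $\rho^{-1}$ | $1$ | $\rho^{1-m}$ |
| Fixed dithers (Section IV.A) | $1$ | $1$ | $\rho^{-m}\ln(1/\rho)$ |

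The last two rows hold in every dimension, for the convex costs of Assumption 1, initial states in a unit ball around $x^*$, and $\lambda$ above an explicit constant.

Our main contribution is the last row together with a matching lower bound. Every law with frequencies at most $\omega\le c/\rho$ needs a gain of order at least $\rho^{-m}\ln(1/(\omega\rho))$. Thus the least gain jumps by a factor of order at least $1/\rho$ while the frequency limit changes by a constant factor near $1/\rho$. We also show that all three entries of the first row are optimal among laws with fixed vector fields.

## II. Preliminaries

### A. Notations

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\xi\cdot\xi'$ is the scalar product.
- $e_1,\dots,e_n$ is the standard basis, and $\mathbf 1=e_1+\dots+e_n$.
- The *frequency* of the law (1) is $\max_k\omega_k$.
- Its *update rate* is $U=\sup\{\|u(t,y)\|:t\in\mathbb R,\ y\in[0,1]\}$.
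- Its *gain* $L$ is the least common Lipschitz constant of the maps $u(t,\cdot)$ on $[0,1]$.

Restricting $y$ to $[0,1]$ strengthens the lower bounds. All our upper bounds hold with $y\in\mathbb R$.

### B. Problem statement

Fix $n\ge1$, a real $m>2$, $\alpha\in(0,1]$, and $\mu\ge m(m-1)$.

**Assumption 1.** The function $J\in C^2(\mathbb R^n;\mathbb R)$ is convex and attains its minimum $J^*$ at $x^*$. For all $x$,

$$
J(x)-J^*\ge\alpha\|x-x^*\|^m,\qquad \|\nabla^2J(x)\|\le\mu\|x-x^*\|^{m-2}.
$$

We denote this class by $\mathcal F$. Its members satisfy $J(x)-J^*\le\mu\|x-x^*\|^m$, and it contains the costs

$$
J_b(x)=b+\|x\|^m,\qquad b\in[0,1].
$$

Given $\lambda\ge1$ and $\gamma>0$, we call a law *$\rho$-accurate for $J$* if (2) holds for every $t_0\in\mathbb R$ and every solution with $\|x(t_0)-x^*\|\le1$. Let $L^*(\rho,\omega)$ be the infimum of the gains of laws that have frequency at most $\omega$ and are $\rho$-accurate for all $J\in\mathcal F$.

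### C. Auxiliary results

We use two classical facts.

- *Bernstein's inequality* [15, Ch. 11]. A finite sum $\phi$ of sinusoids with frequencies at most $\omega$ satisfies $\sup\|\dot\phi\|\le\omega\sup\|\phi\|$. The vector case follows from the scalar case by projection.
- *The comparison principle.* Let $F(t,y)$ be continuous, and Lipschitz in $y$. If $\dot y\le F(t,y)$ and $\dot Y\ge F(t,Y)$, then the inequality $y\le Y$ is preserved forward in time.

For $J\in\mathcal F$ and $r>0$, the rescaled cost

$$
f(\xi)=r^{-m}\big(J(x^*+r\xi)-J^*\big) \tag{3}
$$

again belongs to $\mathcal F$, with minimum $0$ at the origin.

**Lemma 1.** *There is a $B\ge1$, depending only on $m,\alpha,\mu$, such that for all $\xi,\xi'\in\{f\le2\}$,*

$$
\|\xi\|\le B,\qquad f(\xi)/B\le\|\nabla f(\xi)\|\le B,\qquad \|\nabla f(\xi')-\nabla f(\xi)\|\le B\|\xi'-\xi\|,
$$

$$
\|\nabla f(\xi')-\nabla f(\xi)\|^2\le B\big(f(\xi')-f(\xi)-\nabla f(\xi)\cdot(\xi'-\xi)\big). \tag{4}
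$$

*Proof.* The first line, with some constant $B_0$, follows from Assumption 1 and from $f(\xi)\le\nabla f(\xi)\cdot\xi$.

For (4) we localize the argument of [16, Thm. 2.1.5]. Let $H\ge1$ bound the Hessian on the ball of radius $3B_0$. Put $\phi(z)=f(z)-f(\xi)-\nabla f(\xi)\cdot(z-\xi)\ge0$ and $G=\nabla\phi(\xi')$, so that $\|G\|\le2B_0$. Then $0\le\phi(\xi'-G/H)\le\phi(\xi')-\|G\|^2/(2H)$. ∎

### D. Main idea

Since $J^*$ is unknown, every interval of measured values of length $\rho^m$ has two possible roles. It may be the bottom of the cost, where the state must be held forever. It may also be one of about $\rho^{-m}$ intervals that a distant state must traverse in bounded total time.

A fast dither holds the state by reversing its motion. A slow dither cannot do this, so $u(t,\cdot)$ must almost vanish somewhere in every such interval. Passing a point where an $L$-Lipschitz velocity drops to a small value $\kappa$ takes time of order $L^{-1}\ln(1/\kappa)$. This leads to the lower bound.

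The design places gates along the axis of measured values. Each gate is a slow sinusoid plus an offset, and it blocks the measurement while it is negative. The phases are arranged so that brief openings travel downward. A descending measurement can follow an opening over a long distance, whereas an ascending one soon meets a closed gate.

Dragging the output by a moving front is the idea behind sliding mode ES [12], [13], and it is combined with cyclic directional search in [14]. Here the fronts have to be produced by a Lipschitz law whose frequency does not grow with the accuracy.

## III. Lower bounds for extremum seeking systems

**Theorem 1.** *Let $\lambda\ge1$, $\gamma>0$, and $T=\gamma^{-1}\ln(4\lambda)$. There exist $\rho_0,\kappa_0>0$, depending only on $m,\lambda,\gamma$, with the following property. Let $0<\rho\le\rho_0$ and $\omega>0$, and let a law (1) of frequency at most $\omega$ be $\rho$-accurate for all $J_b$, $b\in[0,1]$. Then*

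$$
L\ge\frac{\ln2}{mT(5\lambda)^{m-1}}\,\rho^{1-m}, \tag{5}
$$

$$
U\le2L\rho^m+8\omega\rho. \tag{6}
$$

*If in addition $\omega\rho\le\kappa_0$, then*

$$
L\ge\frac{1}{16mT}\,\rho^{-m}\ln\frac1{\omega\rho}. \tag{7}
$$

*Proof.* Put $h=\rho^m$ and $\kappa=\omega\rho$. Choose $\rho_0$ so that $5\lambda\rho\le1$ and $4hT\le\rho$. We write $y(t)$ for the measured cost along a solution.

*Step 1: proof of (5).* For the cost $J_0$, take the two solutions with $x(0)=\pm4\rho e_1$. They stay in the ball of radius $5\lambda\rho$, where the right-hand side of (1) has Lipschitz constant $Lm(5\lambda\rho)^{m-1}$. By (2), their distance falls from $8\rho$ to at most $4\rho$ at time $T$. Grönwall's inequality in reversed time gives (5).

*Step 2: proof of (6).* By (2), a solution for $J_b$ with $x(t_0)=0$ satisfies

$$
\|x(t)\|\le\rho,\qquad y(t)\in[b,b+h]\qquad\text{for all }t\ge t_0. \tag{8}
$$

Choose $t_0$ and $y_0\in[0,1]$ with $\|u(t_0,y_0)\|\ge3U/4$. Then choose $b\in[0,1-h]$ with $y_0\in[b,b+h]$. For $0\le t-t_0\le1/(4\omega)$, Bernstein's inequality gives

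$$
\|\dot x(t)-u(t_0,y_0)\|\le U/4+Lh.
$$

Hence $\rho\ge(U/2-Lh)/(4\omega)$, which is (6).

From now on let $\kappa\le1/4$, and put $P=1+Lh$ and $D=2\omega P$. Then $U\le2P$, and $\|\partial_tu\|\le D$ for $y\in[0,1]$.

*Step 3: every interval contains a near-zero.* We claim that, for all $t_0$ and all $b\in[0,1-h]$,

$$
u_{\min}:=\min_{y\in[b,b+h]}\|u(t_0,y)\|\le5P\kappa^{1/3}. \tag{9}
$$

This is clear if $u_{\min}^2<8\rho D=16P\kappa$. Otherwise, consider the solution in (8) on the interval $[t_0,t_0+u_{\min}/(2D)]$. There $\|\dot x\|\ge u_{\min}/2$. Moreover, $\dot x$ is Lipschitz, with $\|\ddot x\|\le D+L|\dot y|$ almost everywhere. Thus $Q=x\cdot\dot x$ satisfies

$$
\dot Q\ge\frac{u_{\min}^2}{4}-\rho D-\rho L|\dot y|\ge\frac{u_{\min}^2}{8}-\rho L|\dot y|. \tag{10}
$$

Since $\dot y=m\|x\|^{m-2}Q$, we get $\dot Q\ge-m\rho^{m-1}L|Q|$. Together with $Q(t_0)=0$, this implies $Q\ge0$. So $y$ is nondecreasing, and $\int|\dot y|\,dt\le h$ by (8). Integrating (10) and using $Q\le\rho U$, we obtain

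$$
u_{\min}^3\le16D\rho\,(U+Lh)\le96P^2\kappa .
$$

This proves (9).

*Step 4: proof of (7).* Take the cost $J_0$ and $\|x(0)\|=1$. Then $y(0)=1$ and $y(T)\le1/4$. The interval $[1/4,1]$ contains at least $1/(4h)$ non-overlapping intervals of length $2h$. For one of them, say $[b-h,b+h]$, the first hitting times $t_1$ of $b+h$ and $t_2$ of $b-h$ therefore satisfy

$$
t_2-t_1\le4hT\le\rho .
$$

By (9), there is a $y_0\in[b,b+h]$ with $\|u(t_1,y_0)\|\le5P\kappa^{1/3}$. Note that $D\rho=2P\kappa$, and that $\|\nabla J_0\|\le m$ where $J_0\le1$. Hence

$$
|\dot y|\le m\big(7P\kappa^{1/3}+L|y-y_0|\big)
$$

whenever $t\in[t_1,t_2]$ and $y(t)\le1$. During this time $y$ traverses $[y_0-h,y_0]$, so

$$
4hT\ge\frac1m\int_0^h\frac{ds}{7P\kappa^{1/3}+Ls}.
$$

Put $X=Lh$, which is positive by (5). Evaluating the integral and using concavity of the logarithm, we get

$$
4mTX\ge\ln\Big(1+\frac{X\kappa^{-1/3}}{7(1+X)}\Big)\ge\min\{X,1\}\,\ln\Big(1+\frac{\kappa^{-1/3}}{14}\Big).
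$$

Choose $\kappa_0\le1/4$ so that the last logarithm exceeds both $4mT$ and $\frac14\ln(1/\kappa)$ for all $\kappa\le\kappa_0$. Then $X\le1$ is impossible, and $X>1$ gives (7). ∎

**Corollary 1.** *In Theorem 1, suppose that all $g_k$ are taken from a finite set that does not depend on $\rho$. Then there is a $c>0$ such that $U\ge c\rho^{1-m}$ and $\omega\ge c\rho^{-m}$ for all small $\rho$.*

*Proof.* The maps $u(t,\cdot)|_{[0,1]}$ lie in a fixed finite-dimensional space, so $L\le C_gU$ for a constant $C_g$. The first bound follows from (5). Once $4C_g\rho^m\le1$, inequality (6) gives $U\le16\omega\rho$, and the second bound follows. ∎

**Remark 1 (about optimality of [1]).** Let $n=1$ and let $m$ be even. The design of [1] with $g_1=1$, $g_2(y)=-y$ has period $\varepsilon$ and inputs of size $\varepsilon^{-(m-1)/m}$. The proof of [1, Thm. 2] gives

$$
x(\varepsilon)=x(0)-\varepsilon J^{(m-1)}(x(0))+O(\varepsilon^{1+1/m}),
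$$

and the state moves by $O(\varepsilon^{1/m})$ within a period. For the costs $J_b$ this yields (2) with $\rho$ of order $\varepsilon^{1/m}$. So the design attains the orders in (5) and in Corollary 1. With fixed vector fields, no other choice of brackets or sinusoidal dithers improves them.

## IV. Design of extremum seeking systems with bounded update rates

Our laws are products of a scalar feedback $v(t,y)$ and a periodic direction vector. The scalar factor has to resist ascent and enforce descent in the following sense.

**Definition 1.** Consider a family of continuous functions $v=v_\varepsilon(t,y)$, defined for small $\varepsilon>0$, that are $2\pi$-periodic in $t$ and Lipschitz in $y$. It is a *ratchet* if there are numbers $C_0\ge1$ and $A(\theta)\ge1$, $\theta\in(0,1]$, independent of $\varepsilon$, such that the following holds for $C^1$ functions $y(t)$.

- **R1)** $-\varepsilon\le v\le2$.
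- **R2)** If $r\ge A(\theta)\varepsilon$ and $|\dot y|\le r^{m-1}|v(t,y)|$ on $[t',t'']$, where $t''-t'\le2\pi$, then $y(t'')-y(t')\le\theta r^m$.
- **R3)** If $r\in[\varepsilon,1]$ and $\dot y=-\beta(t)v(t,y)$ with $\beta(t)\ge C_0r^{m-1}$ on $[t',t'+6\pi]$, then $y\le y(t')-r^m/C_0$ somewhere on this interval.

### A. Scalar feedback with one fixed frequency

**Theorem 2.** *There is a ratchet of the form*

$$
v(t,y)=F_0(y)+F_1(y)\cos t+F_2(y)\sin t,
$$

*where $F_0,F_1,F_2$ are piecewise linear and depend on $\varepsilon$. Its Lipschitz constant in $y$ is at most $2\varepsilon^{-m}\ln(1/\varepsilon)$.*

*Proof.* Throughout, $\varepsilon$ is sufficiently small in terms of $m$.

*Step 1: the schedule.* Put

$$
h=\varepsilon^m,\qquad \Lambda=\ln\frac1\varepsilon,\qquad w=\frac h\Lambda,\qquad q=1+\frac1m,\qquad K=\lfloor\log_q\Lambda\rfloor .
$$

For $0\le i\le K$, define the scales $r_i=\exp(-\Lambda q^{i-K})$ and the times $\tau_i=h/r_i^{m-1}$. Then

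$$
r_K=\varepsilon,\qquad r_i=r_{i-1}^q,\qquad r_0\ge e^{-2},\qquad r_i\le e^{-q^i},\qquad h\le\tau_i\le\varepsilon. \tag{11}
$$

For $1\le i\le K$, put $t_i=1-2^{1-i}$ and $M_i=\lfloor2^{-i-1}/\tau_i\rfloor-2$. Also put $t_{K+1}=2\pi$. Since $2^K\varepsilon\to0$, we have

$$
M_i\ge2^{-i-2}/\tau_i\ge4 .
$$

We call $[jh,(j+1)h]$, $j\in\mathbb Z$, the *cell* $j$. Cells with the same value of $\lfloor j/M_i\rfloor$ form an *$i$-block*. The $i$-th *window* of cell $j$ is the time interval

$$
W_{ij}=\big(t_i+k\tau_i,\ t_i+(k+3)\tau_i\big),\qquad k=M_i-1-(j\bmod M_i).
$$

It lies in $(t_i,t_i+2^{-i-1})$. Within an $i$-block, moving down by one cell delays this window by $\tau_i$. The whole schedule is repeated with period $2\pi$.

Let $[a_{ij},b_{ij}]$ be the closed *arc* between $W_{i-1,j}$ and $W_{ij}$, where $W_{0j}=W_{Kj}-2\pi$. Its length lies in $[2^{-K},2\pi)$. Define

$$
p_{ij}(t)=\sin\frac{t-a_{ij}}2\,\sin\frac{t-b_{ij}}2=\frac12\Big(\cos\frac{b_{ij}-a_{ij}}2-\cos\Big(t-\frac{a_{ij}+b_{ij}}2\Big)\Big).
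$$

On the arc, $p_{ij}\le0$, and it decreases on the first half and increases on the second. At distance $s>0$ from the arc, measured modulo $2\pi$, we have $p_{ij}\ge(s/\pi)^2$.

*Step 2: the feedback.* In cell $j$, take the nodes $y_l=jh+w+l\varepsilon w$, $0\le l\le4K$. Set

$$
v(t,y)=\begin{cases}
1, & y=jh\ \text{ or }\ y\in[y_{4K}+w,(j+1)h],\\
\varepsilon, & y=y_l\ \text{ with } l \text{ even},\\
\varepsilon p_{ij}(t), & y=y_{4i-3}\ \text{ or }\ y=y_{4i-1},\quad 1\le i\le K,
\end{cases}
$$

and interpolate linearly in $y$. The nodes fit in the cell because $2w+4K\varepsilon w<h$. The function $v$ has the required form and satisfies R1. Its slopes are at most $2/w$, which is the stated Lipschitz bound.

*Step 3: proof of R3.* Let $i\ge1$ be the smallest index with $r_i\le r$. By (11), $r\le e^2r_{i-1}$.

Let $t$ lie in the middle third of $W_{ij}$. The two arcs adjacent to this window have $p_{lj}(t)\ge(h/\pi)^2$, and the other arcs have $p_{lj}(t)\ge(2^{-K}/\pi)^2$. Substituting these bounds at the nodes gives a function $\underline v$ with $v(t,y)\ge\underline v(y)>0$ on cell $j$.

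A linear piece of width $aw$ with end values $a$ and $as$, $0<s\le1$, contributes at most $w(1+\ln(1/s))$ to $\int dy/\underline v$. Hence

$$
\int_{jh}^{(j+1)h}\frac{dy}{\underline v(y)}\le h+2w(1+\Lambda)+8w\Big(1+2\ln\frac\pi h\Big)+4Kw\big(1+2\ln(2^K\pi)\big)\le C'h .
$$

Here $C'$ depends only on $m$, because $K^2=O(\Lambda)$.

Take $C_0\ge C'$. Then descending through the cell takes time at most $C'h/(C_0r_i^{m-1})\le\tau_i$. No cell boundary can be crossed upward, since $v=1$ there. So if $y\le(j+1)h$ at the start of the middle third of $W_{ij}$, then $y\le jh$ at its end.

Within an $i$-block these middle thirds follow one another from the top cell to the bottom cell. Thus, for every integer $\ell$, the bound $y\le(\ell+1)M_ih$ at time $0$ implies $y\le\ell M_ih$ at time $2\pi$. An interval of length $6\pi$ contains two complete periods of the schedule. By (11), $y$ therefore drops by at least

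$$
M_ih\ge2^{-i-2}r_i^{m-1}=2^{-i-2}r_{i-1}^{\,m-1/m}\ge2^{-i-2}e^{q^{i-1}/m}e^{-2m}\,r^m .
$$

The coefficient of $r^m$ has a positive infimum over $i\ge1$. Enlarging $C_0$ gives R3.

*Step 4: a closed gate cannot be passed upward.* Let $|\dot y|\le r^{m-1}|v(t,y)|$. We claim that

$$
s\in[a_{ij},b_{ij}],\quad y(s)\le y_{4i-3}\quad\Longrightarrow\quad y\le y_{4i-1}\ \text{ on }[s,b_{ij}]. \tag{12}
$$

On the arc, put $\zeta=-p_{ij}/(1-p_{ij})\in[0,1/2]$. The function $v$ vanishes on the two curves

$$
Y_-(t)=y_{4i-3}+\varepsilon w\zeta(t),\qquad Y_+(t)=y_{4i-1}-\varepsilon w\zeta(t),
$$

and $y_{4i-3}\le Y_-\le Y_+\le y_{4i-1}$. The curve $Y_-$ is nondecreasing on the first half of the arc, and $Y_+$ is nondecreasing on the second half. On its half, each curve satisfies $\dot Y\ge0=r^{m-1}|v(t,Y)|$. Comparison with $Y_-$ and then with $Y_+$ proves (12).

It follows that any time interval in which $y$ rises from $jh$ to $(j+1)h$ meets a window of cell $j$.

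If $r\le K\varepsilon$, such an interval must meet the last window $W_{Kj}$. Indeed, for $i<K$,

$$
3\tau_ir^{m-1}\le3h\big(K\varepsilon^{1-1/q}\big)^{m-1}\le2w .
$$

The interval $[y_{4i-1},y_{4i+1}]$ has length $2\varepsilon w$, and $|v|\le\varepsilon$ on it. So during $W_{ij}$ a value $y\le y_{4i-1}$ cannot rise above $y_{4i+1}=y_{4(i+1)-3}$. Then (12) applies on the next arc. Repeating this argument keeps $y\le y_{4K-1}$ until $W_{Kj}$ begins.

*Step 5: proof of R2.* Suppose that $y$ rises by $8h$ within $[t_i,t_{i+1}]$. It then crosses seven consecutive cells one after another. Since $M_i\ge4$, four of them, say $j,\dots,j+3$, lie in one $i$-block. By Step 4, the crossing of cell $j$ meets $W_{ij}$, and the later crossing of cell $j+3$ meets $W_{i,j+3}$. This is impossible, because $W_{i,j+3}$ ends when $W_{ij}$ begins.

Hence the rise over any time interval of length at most $2\pi$ is at most $8(K+1)h$. If $r\le K\varepsilon$, the same argument applies to the whole period $[0,2\pi]$ with $i=K$, and the rise is at most $16h$. For every $r\ge\varepsilon$, the rise is therefore at most

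$$
16h\,r/\varepsilon=16(\varepsilon/r)^{m-1}r^m .
$$

This gives R2 with $A(\theta)=16/\theta$. ∎

### B. Scalar feedback with fast dithers

If frequencies up to $1/\varepsilon$ are allowed, no gates are needed. As in [4], we place the measurement in the phase of the dither. We use one nonnegative pulse train for each dyadic scale.

**Lemma 2.** *There is a ratchet that is a trigonometric polynomial in $t$ of degree at most $1/\varepsilon$ and has Lipschitz constant $O(\varepsilon^{1-m})$ in $y$.*

*Proof.* Let $\phi_N(s)=\big|N^{-1}\sum_{k=0}^{N-1}e^{\mathrm iks}\big|^2$ be the normalized Fejér kernel. It has degree $N-1$ and mean $1/N$. It also satisfies $0\le\phi_N\le\phi_N(0)=1$ and $|\phi_N'|\le N$. For $0\le j\le\log_2(1/\varepsilon)$, put

$$
r_j=2^j\varepsilon,\qquad N_j=\big\lceil\min\{1/\varepsilon,\,2^{jm/2}\}\big\rceil,\qquad v(t,y)=\sum_jr_j\,\phi_{N_j}\big(t+y/r_j^m\big).
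$$

Then $0\le v\le2$, which gives R1. Since $m>2$, the sum $S=\sum_{j\ge0}2^{j(1-m/2)}$ is finite, and

$$
\sum_jN_jr_j^{1-m}\le2S\varepsilon^{1-m},\qquad \sum_j\frac{r_j}{N_j}\le(2+S)\varepsilon .
$$

The first inequality is the Lipschitz bound.

For R3, take $C_0=2^m$ and choose $r_j\in(r/2,r]$. The phase $\psi=t+y/r_j^m$ satisfies $\dot\psi\le1-2^m<0$ whenever $\psi\in2\pi\mathbb Z$. So $\psi$ increases by at most $2\pi$. In time $6\pi$, therefore, $y$ drops by at least $4\pi r_j^m\ge r^m/C_0$.

For R2, compare $y$ with the nondecreasing solution of $\dot Y=r^{m-1}v(t,Y)$, $Y(t')=y(t')$. Suppose that $Y$ reaches $y(t')+\theta r^m$ at a time $\bar t\le t''$. On $[t',\bar t]$, each phase $\psi_j=t+Y/r_j^m$ has derivative at least $1$ and increases by at most $2\pi+(r/r_j)^m$. Hence

$$
\int_{t'}^{\bar t}\phi_{N_j}(\psi_j)\,dt\le\frac{4\pi+(r/r_j)^m}{N_j}.
$$

We use this bound when $r_j>\theta r/(8\pi)$, and the bound $\phi_{N_j}\le1$ otherwise. This gives

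$$
\theta r=\int_{t'}^{\bar t}v(t,Y)\,dt\le\frac{\theta r}2+(2+S)\big(4\pi+(8\pi/\theta)^m\big)\varepsilon ,
$$

which is impossible once $r/\varepsilon$ exceeds a constant $A(\theta)$. ∎

### C. Single- and multi-variable extremum seeking

For $n\ge2$, the state may slide along a level set and keep a rotating search direction tangent to it. We prevent this by reversing the direction of motion in the middle of each turn.

Put $e_{n+1}=e_1$, and define

$$
d_{2i-2}=e_i,\qquad d_{2i-1}=e_i+e_{i+1}\quad(1\le i\le n),\qquad d_{2n}=e_1 .
$$

Let $\mathcal K_k$ be the convex cone spanned by $d_k$ and $d_{k+1}$.

**Lemma 3.** *There is a $\delta\in(0,1/2)$, depending only on $n,m,\alpha,\mu$, with the following property. Let $f$ be given by (3), and let $\xi_0,\dots,\xi_{2n}$ satisfy*

$$
|f(\xi_k)-1|\le\delta\quad(k\le2n),\qquad \operatorname{dist}\big((-1)^k(\xi_{k+1}-\xi_k),\mathcal K_k\big)\le\delta\quad(k<2n).
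$$

*Then $|\nabla f(\xi_k)\cdot d_k|>\delta$ for some $k$.*

*Proof.* Otherwise, take counterexamples with $\delta\to0$. By Lemma 1, along a subsequence the points converge to some $\xi_k$ and the gradients converge to some $G_k\ne0$. The limits satisfy $G_k\cdot d_k=0$ and $(-1)^k(\xi_{k+1}-\xi_k)\in\mathcal K_k$.

Let $k$ be odd and $l=k\pm1$. Then $\xi_k-\xi_l=s_ld_l+s_l'd_k$ with $s_l,s_l'\ge0$. Passing to the limit in (4) gives

$$
\|G_l-G_k\|^2\le B\,G_k\cdot(\xi_k-\xi_l)=Bs_l\,G_k\cdot d_l . \tag{13}
$$

Since $d_k=d_{k-1}+d_{k+1}$, the two numbers $G_k\cdot d_{k\pm1}$ sum to zero. Choose $l$ with $G_k\cdot d_l\le0$. By (13), $G_l=G_k$, and so $G_k\cdot d_l=G_l\cdot d_l=0$. Thus both numbers vanish, and (13) gives $G_{k-1}=G_k=G_{k+1}$.

All the $G_k$ therefore coincide and are orthogonal to $e_1,\dots,e_n$. This contradicts $G_k\ne0$. ∎

**Theorem 3.** *Let $v_\varepsilon$ be a ratchet, and put $\lambda_0=(4\mu/\alpha)^{1/m}$. There exist a trigonometric polynomial $E:\mathbb R\to\mathbb R^n$, an $N\in\mathbb N$, and constants $\gamma_0,C_1>0$, all independent of $\varepsilon$, such that for small $\varepsilon$ the system*

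$$
\dot x=v_\varepsilon(t,J(x))\,E(t/N) \tag{14}
$$

*is $C_1\varepsilon$-accurate for every $J\in\mathcal F$, with $\lambda=\lambda_0$ and $\gamma=\gamma_0$.*

*Proof.* *Step 1: choice of parameters.* Let $B$ and $\delta$ be as in Lemmas 1 and 3. Put

$$
C_2=(4B+12\pi)\sqrt n,\qquad \eta=\frac{\delta}{C_2+2\pi},\qquad s_k=\frac{k\pi}n .
$$

Let $\bar\Gamma$ be the $2\pi$-periodic piecewise linear curve with $\bar\Gamma(s_k)=d_k$. Choose a trigonometric polynomial $\Gamma$ with $\sup\|\Gamma-\bar\Gamma\|\le\eta$, and set

$$
E(s)=\sin(ns)\,\Gamma(s).
$$

Then $\|\Gamma\|\le3$ and $\mathbf 1\cdot\Gamma\ge1/2$.

Choose $\sigma\in(0,\pi/(2n)]$ with $B\sigma\sup\|\Gamma'\|\le\delta/8$, and an integer $N\ge12\pi/\sigma$. Put

$$
T_1=6\pi N,\qquad \delta_1=\frac\delta2\sin\frac{n\sigma}2,\qquad \delta_2=\min\Big\{\frac{\delta_1}{C_0},\frac1\mu\Big\}.
$$

Finally, choose $\nu\in(0,\eta]$ with

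$$
9B(4+12\pi B)\,\nu<\delta^2/8,\qquad 2\nu<\delta_2^m/C_0 . \tag{15}
$$

Solutions of (14) exist for all times, since the right-hand side is bounded. Write $y(t)=J(x(t))$ and $z(t)=y(t)-J^*$.

*Step 2: the cost rises only slightly.* There is an $A_1$, independent of $\varepsilon$, such that $r\ge A_1\varepsilon$ and $z(t_1)\le r^m$ imply

$$
z(t'')\le z(t')+\tfrac\nu2r^m\qquad\text{for }t_1\le t'\le t''\le t_1+T_1 . \tag{16}
$$

Indeed, as long as $z\le2r^m$, Lemma 1 gives $|\dot y|\le(3Br)^{m-1}|v|$. We apply R2 on at most $3N$ subintervals, with $3Br$ in place of $r$ and with $\theta=\nu/(6N(3B)^m)$. This proves (16) up to the first time at which $z=2r^m$, and hence shows that there is no such time in $[t_1,t_1+T_1]$.

*Step 3: the cost cannot stay nearly constant.* Put $\bar r=\varepsilon\max\{A_1,N/\nu,1/\delta_2\}$. Let $z(t_1)=r^m\le\mu$ with $r\ge\bar r$. Suppose, for a contradiction, that

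$$
|z(t)-r^m|\le\nu r^m\qquad\text{on }[t_1,t_1+T_1]. \tag{17}
$$

After shifting time by a multiple of $2\pi N$, we may assume that this interval contains $[-\pi N,3\pi N]$. Take $f$ as in (3), and set

$$
\xi(s)=\frac{x(Ns)-x^*}r,\qquad \chi(s)=\frac Nr\,|\sin ns|\,v(Ns,y(Ns)).
$$

Then $|f(\xi)-1|\le\nu$, and $\xi'=(-1)^k\chi\Gamma$ on $[s_k,s_{k+1}]$. By R1 we have $\chi\ge-\nu$, so $|\chi|\le\chi+2\nu$. Consequently, on any subinterval of $[s_k,s_{k+1}]$ and for any weight $\Phi$ with $0<\Phi_1\le\Phi(s)\le\Phi_2$,

$$
\int|\chi|\,ds\le\frac1{\Phi_1}\Big(\Big|\int\chi\Phi\,ds\Big|+2\pi\nu\Phi_2\Big). \tag{18}
$$

Taking $\Phi=\mathbf 1\cdot\Gamma$ and using $\|\xi\|\le B$, we get $\int_{s_k}^{s_{k+1}}|\chi|\,ds\le C_2$. The vector $\int_{s_k}^{s_{k+1}}\max\{\chi,0\}\bar\Gamma\,ds$ lies in $\mathcal K_k$. It differs from $(-1)^k(\xi(s_{k+1})-\xi(s_k))$ by at most $C_2\eta+2\pi\nu\le\delta$. So Lemma 3 applies. For some $k$, the function $\varphi(s)=\nabla f(\xi(s))\cdot\Gamma(s)$ satisfies

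$$
|\varphi(s_k)|\ge\delta-B\eta\ge3\delta/4 .
$$

Let $I$ be the one of the intervals $[s_k-\sigma,s_k]$ and $[s_k,s_k+\sigma]$ on which $\varphi(s_k)\sin ns\le0$. Move away from $s_k$ within $I$ for as long as $|\varphi|\ge\delta/2$. Up to sign, $\int\chi|\varphi|\,ds$ is then an increment of $f(\xi)$, so its modulus is at most $2\nu$. By (18) with $\Phi=|\varphi|\le3B$,

$$
\int|\chi|\,ds\le(4+12\pi B)\,\nu/\delta .
$$

Lemma 1 and (15) now give

$$
|\varphi(s)-\varphi(s_k)|\le9B\int|\chi|\,ds+\delta/8<\delta/4 .
$$

By continuity, $|\varphi|>\delta/2$ on all of $I$.

On the half of $I$ farther from $s_k$, we therefore have $\nabla f(\xi)\cdot E\le-\delta_1$. In the original time this half has length at least $6\pi$, and on it $\dot y=-\beta v$ with

$$
\beta\ge\delta_1r^{m-1}\ge C_0(\delta_2r)^{m-1}.
$$

Since $\delta_2r\in[\varepsilon,1]$, property R3 forces $y$ to drop by $\delta_2^mr^m/C_0>2\nu r^m$. This contradicts (17).

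*Step 4: iteration.* Let $\bar r^m\le z(t_1)\le\mu$. By Step 3 and (16), $z$ falls below $(1-\nu)z(t_1)$ somewhere on $[t_1,t_1+T_1]$. Applying (16) again gives

$$
z(t_1+T_1)\le(1-\nu/2)\,z(t_1).
$$

If instead $z(t_1)\le\bar r^m$, then (16) gives $z(t_1+T_1)\le2\bar r^m$.

We have $z(t_0)\le\mu\|x(t_0)-x^*\|^m\le\mu$, and $2\bar r^m\le\mu$ for small $\varepsilon$. By induction,

$$
z(t_0+jT_1)\le\max\{(1-\nu/2)^jz(t_0),\,2\bar r^m\}.
$$

By (16), $z$ is at most twice this bound until the next sampling time. Define $\gamma_0$ by $e^{-m\gamma_0T_1}=1-\nu/2$. Then

$$
z(t)\le4\max\{z(t_0)e^{-m\gamma_0(t-t_0)},\,\bar r^m\}.
$$

Assumption 1 turns this into (2) with $\lambda=\lambda_0$ and $\rho=(4/\alpha)^{1/m}\bar r=:C_1\varepsilon$. ∎

### D. The least gain

**Theorem 4.** *Fix the class $\mathcal F$, a rate $\gamma>0$, and $\lambda\ge(4\mu/\alpha)^{1/m}$. There are constants $c,C>0$ such that the following holds for all sufficiently small $\rho$.*

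*(a) If $\omega\ge C/\rho$, then*

$$
c\,\rho^{1-m}\le L^*(\rho,\omega)\le C\rho^{1-m}.
$$

*(b) If $C\le\omega\le c/\rho$, then*

$$
c\,\rho^{-m}\ln\frac1{\omega\rho}\le L^*(\rho,\omega)\le C\rho^{-m}\ln\frac1\rho .
$$

*Both upper bounds are achieved by laws with $\|u(t,y)\|\le C$ for all $t,y\in\mathbb R$. In (b), the dithers do not depend on $\rho$. In particular, for fixed $\theta\in(0,1)$ and $C\le\omega\le\rho^{-\theta}$, the least gain has exact order $\rho^{-m}\ln(1/\rho)$.*

*Proof.* The lower bounds are (5) and (7), since $J_b\in\mathcal F$.

For the upper bounds, apply Theorem 3 with $\varepsilon=\rho/C_1$. Use the ratchet of Lemma 2 for (a) and that of Theorem 2 for (b). Expanding the products of sinusoids puts (14) in the form (1). In case (b), only the vector fields depend on $\varepsilon$.

Finally, replace $u(t,y)$ by $k\,u(kt,y)$ with $k=\gamma/\gamma_0$. This gives the rate $\gamma$ and multiplies the frequency, the update rate and the gain by the constant $k$. ∎

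## V. Examples and limitations

### A. Single-variable cost functions

Every cost satisfying [1, Assumption 2] on $\mathbb R$ with $m>2$ belongs to $\mathcal F$ for suitable $\alpha,\mu$. Indeed, the growth bounds in that assumption force $m$ to be even and the derivatives of orders $1,\dots,m-1$ to vanish at $x^*$. Integrating its bounds on $J^{(m-1)}$ a total of $m-3$ times gives $0\le J''(x)\le\mu|x-x^*|^{m-2}$.

For the eighth-degree example of [1], Corollary 1 shows that fixed vector fields require frequencies of order $\rho^{-8}$ and update rates of order $\rho^{-7}$ when the minimal value is unknown. Theorem 4(b) keeps both bounded. The least gain then rises from order $\rho^{-7}$ to order $\rho^{-8}\ln(1/\rho)$.

### B. Multi-variable cost functions

Every convex positive definite homogeneous polynomial of degree $m>2$ in $x-x^*$ belongs to $\mathcal F$ for suitable $\alpha,\mu$. This includes the example $(x_1-1)^4+(x_1-x_2)^4$ from [1]. The design (14) needs no sign condition on derivatives of order $m-1$ and no non-resonance condition. It does use convexity, which [1, Assumption 3] does not require.

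### C. Limitations

The designs use $m$, $\alpha$, $\mu$ and $\rho$. Their constants have not been optimized, and their overshoot bound is $\lambda_0$, whereas that of [1] can be made close to $1$. The vector fields in Theorem 2 vary on scales finer than $\rho^m$, and no robustness to measurement noise or delay is claimed.

The lower bounds concern memoryless laws. The bounds (6) and (7) also use that $J^*$ is unknown and that (2) holds for all initial times.

## VI. Conclusions & Future Work

Among memoryless laws with sinusoidal dithers, the design of [1] has the optimal order of gain. Among those with fixed vector fields, it also has the optimal orders of frequency and update rate. Once the fields may depend on the accuracy, neither the frequency nor the update rate has to grow for the convex costs considered here. With fixed dithers, the necessary and sufficient price is an additional gain factor of order $\rho^{-1}\ln(1/\rho)$.

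Two questions remain open. For $\omega=\rho^{-1+o(1)}$ below the threshold $c/\rho$, the bounds in Theorem 4(b) differ by the ratio of their logarithms. We also do not know whether convexity can be dropped for $n\ge2$ without increasing the order of the gain.

## References

[1] V. Grushkovskaya and S. A. Eisa, "Extremum seeking with exponential convergence via high-order Lie bracket approximations," arXiv:2605.23029, 2026.

[2] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, and K. H. Johansson, "Lie bracket approximation of extremum seeking systems," *Automatica*, vol. 49, pp. 1538–1552, 2013.

[3] V. Grushkovskaya, A. Zuyev, and C. Ebenbauer, "On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties," *Automatica*, vol. 94, pp. 151–160, 2018.

[4] A. Scheinker and M. Krstić, "Extremum seeking with bounded update rates," *Systems & Control Letters*, vol. 63, pp. 25–31, 2014.

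[5] S. Pokhrel and S. A. Eisa, "Higher-order Lie bracket approximation and averaging of control-affine systems with application to extremum seeking," arXiv preprint, 2023.

[6] V. Grushkovskaya and S. A. Eisa, "Combining exponential and polynomial convergence rates for accelerated extremum seeking: A high-order Lie bracket approach," arXiv:2610.27239, 2026.

[7] H. Abdelfattah, V. Grushkovskaya, and S. A. Eisa, "A non-commutative map approach to zeroth-order optimization with exponential convergence for higher-order nonquadratic objectives," arXiv:2612.44027.

[8] F. Karimi, M. Mojiri, M. Ghadiri-Modarres, and A. Mohammadpour, "Multivariable Newton-based extremum seeking with bounded update rates," arXiv:2609.28728, 2026.

[9] Y. Tan, D. Nešić, and I. Mareels, "On non-local stability properties of extremum seeking control," *Automatica*, vol. 42, pp. 889–903, 2006.

[10] I. Karafyllis and M. Krstic, "On the existence of periodic solutions with applications to extremum-seeking," arXiv:2602.13615, 2026.

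[11] C. T. Yilmaz, M. Diagne, and M. Krstic, "Exponential and prescribed-time extremum seeking with unbiased convergence," arXiv:2401.00300.

[12] S. K. Korovin and V. I. Utkin, "Using sliding modes in static optimization and nonlinear programming," *Automatica*, vol. 10, pp. 525–532, 1974.

[13] S. Drakunov and Ü. Özgüner, "Optimization of nonlinear system output via sliding mode approach," in *Proc. IEEE Int. Workshop on Variable Structure and Lyapunov Control of Uncertain Dynamical Systems*, 1992.

[14] "Dither-free multivariable extremum seeking control via sliding mode and cyclic search," arXiv:2612.14142, 2026.

[15] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
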